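# Almost Everywhere Sensitivity of the Value Function under Variational Inequality Constraints over Arbitrary Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint qualifications for optimization problems with variational inequality constraints hold generically when the underlying convex set is an orthant or the problem is semialgebraic. We show that the opposite is true for most convex sets. Consider a smooth, superlinearly coercive problem with $n$ upper level variables, whose lower level optimizes a linear function over a convex body $\Omega\subset R^m$. If $1\le n\le m-3$, then for a Baire-typical $\Omega$ the problem fails to be calm after almost every affine perturbation of its data. This range of $n$ is exact. We then determine what survives for every compact convex set when the variational inequality is monotone, the objective is $g(x)+\langle c,y\rangle$, and the other constraints involve only $x$. At almost every right-hand side, a perturbation $h$ changes the optimal value by $o(|h|^{1/2})$, and this rate is optimal. Up to a projective change of variables and a linear term, all functions with a concave modulus of continuity $\omega$ are value functions in this class if and only if $\int_0^1\omega(s)^2s^{-2}\,ds<\infty$. An example with a convex quadratic objective has no normal coderivative multiplier for almost every right-hand side in an open set.

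**Key words.** sensitivity analysis, variational inequality constraints, value functions, calmness, genericity, typical convex bodies, bilevel programming

**AMS subject classifications.** 49K40, 90C31, 90C33, 52A20

## 1. Introduction.

We study the perturbed optimization problem with variational inequality constraints

$$
\text{(OPVIC)}\qquad \text{minimize } f(x,y)\quad\text{subject to}\quad x\in X,\quad r\in F(x,y)+N_\Omega(y).
$$

Here $X\subseteq R^n$ is closed, $\Omega\subset R^m$ is compact and convex, and $N_\Omega$ is the normal cone map. The optimal value is denoted by $V(r)$.

Lucet and Ye [16] estimated the limiting subdifferentials of $V$ by coderivative (CD) multipliers, for an arbitrary closed convex set $\Omega$. In particular, $V$ is locally Lipschitz when no solution has a nonzero abnormal multiplier. Refinements were given in [2, 9]. The usefulness of this theory depends on how often a constraint qualification holds. The weakest of the usual ones is Clarke's *calmness* [6, 22],

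$$
\liminf_{h\to0}\frac{V(r+h)-V(r)}{|h|}>-\infty, \tag{1}
$$

which is also the condition for exact penalization [4].

Much is known in the positive direction. Programs with inequality constraints are calm for almost every right-hand side, even with nonsmooth data [6, section 6.4]. For complementarity constraints, Scholtes and Stöhr [21] proved that a linear independence condition is generic, a fact which Lucet and Ye invoke when discussing differentiability of $V$. Semialgebraic problems are covered by [7, 10], and genericity results for smooth bilevel programs appear in [12, 14]. For variational inequalities, these results all require a smooth or tame description of $\Omega$. One might expect convexity alone to suffice, since monotone maps are differentiable almost everywhere [17].

Our main result shows that it does not, and that failure is the rule. Let $f$ and $F=F(x)$ be smooth, with $f$ superlinear in $x$, and consider

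$$
\text{minimize } f(x,y)+\langle a,x\rangle+\langle c,y\rangle\quad\text{subject to}\quad r\in F(x)+Ax+N_\Omega(y). \tag{2}
$$

**If $1\le n\le m-3$, then for a residual set of convex bodies $\Omega$, calmness fails for almost every $(a,A,c,r)$** (Theorem 3.4). For every other $n$, if $f=g(x)$ and $F$ is affine, then $V$ is differentiable for almost all data, whatever $\Omega$ is (Theorem 3.6). The proof cuts many small random caps from a ball. The upper level seeks out the new flat faces, near which the lower level response is very sensitive.

Section 4 gives a replacement for calmness. Suppose that $F$ is continuous and monotone in $y$, and that $f=g(x)+\langle c,y\rangle$ with $g$ continuous and level-bounded on $X$. Then

$$
V(r+h)-V(r)=o(|h|^{1/2})\quad\text{for almost every } r,
$$

with no constraint qualification (Theorem 4.2). An exact integral test decides for which concave moduli of continuity all functions occur as value functions (Theorem 4.5), and the rate above is optimal even for linear data. Finally, section 4.3 gives a problem in which normal CD multipliers are absent for almost every $r$ in an open set.

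The closest negative results we know are those of Bolte, Le, Pauwels, and Vaiter [3], who represent lower semicontinuous functions by smooth bilevel programs. There the argument of the value function enters specially constructed nonlinear data. Here it is the full right-hand side, which is the perturbation that normally restores regularity.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, $\mathbb S$ is the unit sphere of $R^m$, and $t_+=\max(t,0)$. "Almost every" (a.e.) refers to Lebesgue measure.

## 2. Preliminaries.

Let $f$ and $F$ be $C^1$, and let $(x,y)$ be feasible for the OPVIC. For $i\in\{0,1\}$, the set $M^i(x,y)$ consists of all $\eta\in R^m$ such that, for some $\zeta$,

$$
0\in i\nabla f(x,y)+\nabla F(x,y)^\top\eta+N_X(x)\times\{\zeta\},\qquad (\zeta,-\eta)\in N_{\operatorname{gph}N_\Omega}(y,r-F(x,y)).
$$

The normal cones are limiting normal cones. Elements of $M^1$ are the *normal* CD multipliers, and elements of $M^0$ are the *abnormal* ones.

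**Proposition 2.1** ([16, Theorem 3.5 and Proposition 2.4]). *Let $f$ have bounded sublevel sets on $X\times\Omega$. If $M^0(x,y)=\{0\}$ at every solution for the right-hand side $r$, then $V$ is Lipschitz near $r$.*

Write $S_\Omega(\rho)=\operatorname{argmax}_{y\in\Omega}\langle\rho,y\rangle$, so that $\rho\in N_\Omega(y)$ means $y\in S_\Omega(\rho)$. This set is unchanged by positive scaling of $\rho$ and is additive under Minkowski sums. The map $(\Omega,\rho)\mapsto S_\Omega(\rho)$ is locally bounded and has closed graph.

Let $\mathcal K$ be the Baire space of compact convex subsets of $R^m$ with nonempty interior, with the Hausdorff metric. A property is *typical* if it holds on a residual subset of $\mathcal K$. A typical body is strictly convex with $C^1$ boundary [15]. Bodies whose support function is $C^\infty$ away from the origin are dense [20, section 3.4]. For these, $S_\Omega$ is single-valued and smooth away from the origin.

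We also use the following known facts.

**Proposition 2.2.**

(i) [8, Chapter 2] *If $F(x,\cdot)$ is continuous and monotone on the nonempty compact convex set $\Omega$, then $S(x,r):=\{y:r\in F(x,y)+N_\Omega(y)\}$ is nonempty, compact, and convex.*

(ii) [17] *For a.e. $\rho$, the set $S_\Omega(\rho)$ is a singleton and there is a matrix $J$ with $S_\Omega(\rho+h)\subseteq S_\Omega(\rho)+Jh+o(|h|)\mathbb B$.*

(iii) [5] *A real function on a box which is nondecreasing in each variable is Fréchet differentiable a.e.*

(iv) [11] *Almost every point of a measurable set is a density point with respect to shrinking boxes of arbitrary shape whose sides are parallel to fixed axes.*

(v) [1] *For each $k$ there are an integer $N$ and a continuous map $e:[0,1]^k\to R^N$ with $|e(v)-e(v')|^2\ge|v-v'|$.*

## 3. Main results.

In this section we make the following assumption.

**(A)** The functions $f:R^{n+m}\to R$ and $F:R^n\to R^m$ are $C^\infty$, and $f(x,y)/|x|\to\infty$ as $|x|\to\infty$, uniformly for $y$ in bounded sets.

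For data $d=(a,A,c,r)$, let $f_d$ be the objective in (2) and put $\rho(x)=r-F(x)-Ax$. Define

$$
V_\Omega(d)=\min_x\min_{y\in S_\Omega(\rho(x))}f_d(x,y),\qquad V^+_\Omega(d)=\inf_x\max_{y\in S_\Omega(\rho(x))}f_d(x,y).
$$

Thus $V_\Omega$ is the value of (2), and $V_\Omega\le V_\Omega^+$. We write $d+h$ for $(a,A,c,r+h)$. Fix $\vartheta=1-1/(40m)$ and set

$$
E_j(\Omega)=\{d:\ V_\Omega^+(d+h)<V_\Omega(d)-j|h|^\vartheta\ \text{ for some } h \text{ with } 0<|h|<1/j\}.
$$

These sets decrease with $j$, and calmness fails on their intersection.

**Lemma 3.1.** *The set $\{(\Omega,d):d\in E_j(\Omega)\}$ is open.*

*Proof.* By (A), the solutions of (2) are bounded locally uniformly in $(\Omega,d)$. Limits of feasible points are feasible, so $V$ is jointly lower semicontinuous. For fixed $x$, the inner maximum in $V^+$ is jointly upper semicontinuous, and hence so is $V^+$. For each fixed $h$, the strict inequality therefore defines an open set. ∎

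Assume now that $1\le n\le m-3$. Fix $\varepsilon>0$ and a body $\Omega_1$ with smooth support function. Put

$$
\Omega_0=\Omega_1+\varepsilon\mathbb B,\qquad Y_i=S_{\Omega_i}\quad(i=0,1).
$$

Call $d$ *regular* if the following conditions hold.

- **(R1)** $\rho(x)\ne0$ for all $x$.
- **(R2)** The function $\Phi(x)=f_d(x,Y_0(\rho(x)))$ has a unique minimizer $x_0$, and $\nabla^2\Phi(x_0)$ is positive definite.
- **(R3)** The columns of $\nabla\rho(x_0)$, the vector $\rho(x_0)$, and the vector $b=\nabla_yf_d(x_0,Y_0(\rho(x_0)))$ are linearly independent.

**Lemma 3.2.** *Almost every $d$ is regular.*

*Proof.* Since $n<m$, the image of $x\mapsto F(x)+Ax$ is null. This gives (R1).

Fix $(A,c,r)$ satisfying (R1), and write $\Phi=\varphi+\langle a,\cdot\rangle$. The finite concave function $a\mapsto\min\Phi$ is differentiable a.e., and the minimizer is unique wherever it is. Sard's theorem applied to $\nabla\varphi$ completes (R2).

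Finally, consider the open set of tuples $(x,A,c,r)$ with $\rho(x)\neq0$. The tuples for which the vectors in (R3), evaluated at $x$, are dependent form a null set. To see this, fix $x$ and choose $A$, then $r$, then $c$ outside null sets. The smooth map $(x,A,c,r)\mapsto(-\nabla\varphi(x),A,c,r)$ acts between spaces of equal dimension, so it takes this set to a null set. That image contains all data which satisfy (R1) and (R2) but violate (R3). ∎

We next perturb the ball at random. For small $\delta>0$, put

$$
q=m-n-2\ge1,\qquad \lambda=\delta^{1/(8m)},\qquad v=(\lambda\sqrt\delta)^n(\lambda^2\delta)(\lambda^3\delta)^q,\qquad N=\lceil\lambda^{-1/4}/v\rceil .
$$

Draw $N$ independent uniform points on $\mathbb S$. *Retain* those whose angular distance from all the others exceeds $2\delta$, and let

$$
K_\delta=\{k\in\mathbb B:\langle u,k\rangle\le\cos\delta\ \text{ for every retained } u\}.
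$$

Then $(\cos\delta)\mathbb B\subseteq K_\delta\subseteq\mathbb B$. The *cap* of a retained point $u$ is the set of points of $\mathbb S$ at angular distance less than $\delta$ from $u$. The caps have disjoint closures.

If $p\in\mathbb S$ lies in no cap, then $S_{K_\delta}(p)=\{p\}$. If $p$ lies in the cap of $u$, at angle $t$ from $u$, then $p$ and the points $k\in S_{K_\delta}(p)$ have the form

$$
p=(\cos t)u+(\sin t)e,\qquad k=(\cos\delta)u+(\sin\delta)e,\qquad e\perp u. \tag{3}
$$

For $t>0$, the vector $e$ is a uniquely determined unit vector. For $t=0$, it ranges over the unit ball of $u^\perp$. In all cases $|k-p|\le\delta$.

**Lemma 3.3.** *For every regular $d$ and every $j$, the probability that $d\in E_j(\Omega_1+\varepsilon K_\delta)$ tends to $1$ as $\delta\to0$.*

*Proof.* Write $\Omega=\Omega_1+\varepsilon K_\delta$ and $p(x)=\rho(x)/|\rho(x)|$. Constants $C$ may depend on $d$, $\Omega_1$, and $\varepsilon$, but not on $\delta$ or on the sample. We always take $\delta$ sufficiently small. For $u\in\mathbb S$ near $p(x_0)$, put

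$$
b_u=b-\langle b,u\rangle u,\qquad e_u=-b_u/|b_u|.
$$

By (R3), $\kappa:=|b_{p(x_0)}|>0$.

*Step 1. Expansion of the objective.* A feasible point $(x,y)$ satisfies

$$
y=Y_0(p)+\varepsilon(k-p),\qquad p=p(x),\quad k\in S_{K_\delta}(p).
$$

Hence $f_d(x,y)=\Phi(x)+O(\delta)$ on bounded sets. By (A) and (R2), every solution satisfies $|x-x_0|\le C\sqrt\delta$.

Consider $x$ in this range. If $p(x)$ lies in no cap, then $f_d(x,y)=\Phi(x)$. If it lies in the cap of $u$, then (3) gives $k-p=(\delta-t)e+O(\delta^2)$. Moreover, $\nabla_yf_d=b+O(\sqrt\delta)$ at the points concerned, and $|b_u|=\kappa+O(\sqrt\delta)$. Therefore

$$
f_d(x,y)=\Phi(x)-\varepsilon\kappa(\delta-t)\langle e,e_u\rangle+O(\delta^{3/2}). \tag{4}
$$

*Step 2. A favorable cap exists.* Let $Z$ be the $q$-dimensional orthogonal complement of the vectors in (R3). Define

$$
\Gamma(x,s,z)=\frac{p(x)+sb+z}{|p(x)+sb+z|},\qquad (x,s,z)\in R^n\times R\times Z.
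$$

By (R3), $\Gamma$ is a diffeomorphism from a neighborhood of $(x_0,0,0)$ onto a neighborhood of $p(x_0)$ in $\mathbb S$. Thus the set

$$
G=\Gamma\{|x-x_0|\le\lambda\sqrt\delta,\ \ \lambda^2\delta\le s\le2\lambda^2\delta,\ \ |z|\le\lambda^3\delta\}
$$

has measure between $v/C$ and $Cv$.

The probability that $G$ contains no sample point is at most $\exp(-\lambda^{-1/4}/C)$. The probability that some sample point in $G$ is discarded is at most

$$
CN^2v\,\delta^{m-1}\le C\lambda^{-(n+3q+5/2)}\delta^{n/2}\le C\lambda^{-3m}\delta^{1/2}=C\delta^{1/8}.
$$

Here we used $n\ge1$. So, with probability tending to $1$, there is a retained point $u=\Gamma(x,s,z)\in G$.

The point $p(x)$ then lies in the cap of $u$, with $t\le C\lambda^2\delta$. The vector $p(x)+sb+z$ is parallel to $u$, so projection onto $u^\perp$ gives

$$
(\sin t)e=-sb_u+O(|z|).
$$

Hence $t>0$ and $|e-e_u|\le C\lambda$, which implies $\langle e,e_u\rangle\ge1-C\lambda^2$. Also $\Phi(x)\le\Phi(x_0)+C\lambda^2\delta$ and $\sqrt\delta\le\lambda^2$. By (4),

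$$
V_\Omega(d)\le\Phi(x_0)-\varepsilon\kappa\delta+C\lambda^2\delta. \tag{5}
$$

*Step 3. Location of a solution.* Assume (5), let $(x^*,y^*)$ be a solution, and put $p^*=p(x^*)$. Since $V_\Omega(d)<\Phi(x_0)$, the point $p^*$ lies in a cap. From now on $u,t,e$ refer to this cap and this solution. Comparing (4) with (5), and using $\langle e,e_u\rangle\le1$, we get

$$
\Phi(x^*)-\Phi(x_0)+\varepsilon\kappa t\le C\lambda^2\delta.
$$

Consequently,

$$
|x^*-x_0|\le C\lambda\sqrt\delta,\qquad t\le C\lambda^2\delta. \tag{6}
$$

Write $u=\Gamma(x,s,z)$. Since $p^*=\Gamma(x^*,0,0)$ and $|u-p^*|\le t$, there is a deterministic constant $C_1$ such that $|x-x_0|\le C_1\lambda\sqrt\delta$ and $|s|\le C_1\lambda^2\delta$. The set

$$
\Gamma\{|x-x_0|\le C_1\lambda\sqrt\delta,\ \ |s|\le C_1\lambda^2\delta,\ \ |z|\le\lambda^{7/2}\delta\}
$$

has measure at most $C\lambda^{q/2}v$. Because $q\ge1$, it contains a sample point with probability at most $C\lambda^{1/4}$. With probability tending to $1$, we therefore have both (6) and

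$$
|z|>\lambda^{7/2}\delta. \tag{7}
$$

*Step 4. A small perturbation with a large gain.* Put

$$
p'=(\cos t)u+(\sin t)e_u,\qquad \ell=|p'-p^*|,\qquad s'=(\sin t)/|b_u|.
$$

Then $p'+s'b$ is the vector $u$ multiplied by a scalar $1+O(t)$. It follows that $|u-\Gamma(x^*,s',0)|\le C\ell$. As $\Gamma^{-1}$ is Lipschitz, $|z|\le C\ell$. By (7),

$$
\ell\ge\lambda^{7/2}\delta/C.
$$

In particular $t>0$. Let $\chi=|e-e_u|$. Since $\ell=(\sin t)\chi$, (6) gives

$$
\chi\ge\ell/t\ge\lambda^{3/2}/C,\qquad \delta\chi^2\ge\delta\chi\ell/t\ge\lambda^{-1/2}\ell/C. \tag{8}
$$

Take $h=|\rho(x^*)|(p'-p^*)$, so that $\rho(x^*)+h=|\rho(x^*)|p'$. For the data $d+h$, the unique lower level solution at $x^*$ is

$$
y'=Y_1(p')+\varepsilon\big((\cos\delta)u+(\sin\delta)e_u\big).
$$

Thus $y^*-y'=\varepsilon(\sin\delta)(e-e_u)+O(\ell)$, and $\langle b,e-e_u\rangle=|b_u|\chi^2/2$. Using $\nabla_yf_d=b+O(\sqrt\delta)$ once more, we obtain

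$$
V_\Omega(d)-V_\Omega^+(d+h)\ \ge\ f_d(x^*,y^*)-f_d(x^*,y')\ \ge\ \delta\chi^2/C-C\delta^{3/2}\chi-C\ell .
$$

By (8) and $\sqrt\delta=o(\lambda^{3/2})$, the last two terms are negligible against the first. The gain is therefore at least $\lambda^{-1/2}|h|/C$.

Finally, $\delta^2\le|h|\le\delta$, so $\lambda^{-1/2}\ge|h|^{-1/(32m)}$. For small $\delta$ we have $|h|<1/j$, and the gain exceeds $j|h|^\vartheta$. ∎

We can now prove the main theorem.

**Theorem 3.4.** *Assume (A) and $1\le n\le m-3$. For a typical convex body $\Omega\subset R^m$ and almost every $d=(a,A,c,r)$,*

$$
\liminf_{h\to0}\frac{V_\Omega(d+h)-V_\Omega(d)}{|h|^{\vartheta}}=-\infty,\qquad \vartheta=1-\frac1{40m}.
$$

*In particular, problem (2) is not calm.*

*Proof.* Let $\mu$ be the standard Gaussian measure on the data space, and put

$$
\mathcal U_j=\{\Omega\in\mathcal K:\mu(E_j(\Omega))>1-1/j\}.
$$

By Lemma 3.1 and Fatou's lemma, $\mathcal U_j$ is open.

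By Lemmas 3.2 and 3.3, Fubini's theorem, and dominated convergence, the expectation of $\mu(E_j(\Omega_1+\varepsilon K_\delta))$ tends to $1$. Hence, for every small $\delta$, some realization of $\Omega_1+\varepsilon K_\delta$ belongs to $\mathcal U_j$. The bodies $\Omega_1+\varepsilon\mathbb B$ are dense in $\mathcal K$, so $\mathcal U_j$ is dense.

Let $\Omega\in\bigcap_j\mathcal U_j$. Since the sets $E_j(\Omega)$ decrease, each has full measure. So does their intersection, on which the conclusion holds. ∎

**Corollary 3.5.** *For such a body and almost every $(a,A,c)$, the function $r\mapsto V_\Omega(a,A,c,r)$ is Lipschitz on no nonempty open set. For every $r$, some solution has a nonzero abnormal CD multiplier.*

*Proof.* Apply Fubini's theorem and Proposition 2.1. ∎

*Remark.* The lower level solution is unique whenever $\rho(x)\neq0$, because a typical body is strictly convex. Corners are not the cause of the failure either. The same proof works with $E_j(\Omega+\mathbb B)$ in the definition of $\mathcal U_j$, so the conclusion also holds for some strictly convex bodies with $C^{1,1}$ boundary.

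The range of dimensions in Theorem 3.4 cannot be enlarged.

**Theorem 3.6.** *Assume (A), with $f(x,y)=g(x)$ and $F$ affine. Let $n=0$ or $n\ge m-2$. For every nonempty compact convex $\Omega$, every $a$, and almost every $(A,c)$, the value of (2) is differentiable at almost every $r$.*

*Proof.* After translating $A$ and $r$, we may take $F=0$. Put

$$
w(\rho)=\min\{\langle c,y\rangle:y\in S_\Omega(\rho)\},\qquad V(r)=\min_x\{g(x)+\langle a,x\rangle+w(r-Ax)\}.
$$

For $n=0$, the claim follows from Proposition 2.2(ii).

Let $n\ge m-2$. For a.e. $(A,c)$ we have $c\ne0$, and the columns of $A$, together with $c$ and $r_0$, span $R^m$ for a.e. $r_0$. Fix such an $r_0$. For $r$ near $r_0$, every $h$ can be written as

$$
h=\alpha r+A\xi+\beta c,\qquad |\alpha|+|\xi|+|\beta|\le C|h|,
$$

where we take $C\ge2/|c|$. Let $x$ be optimal for $r$, let $t\ge C|h|$ be small, and put $x'=(1+\alpha)x+\xi$. Then

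$$
r+h-tc-Ax'=(1+\alpha)(r-Ax)-(t-\beta)c.
$$

The function $w$ is invariant under positive scaling. It is nondecreasing along $c$ because $S_\Omega$ is monotone. As the optimal $x$ are bounded, it follows that $V(r+h-tc)\le V(r)+C't$.

Also $\langle c,h-tc\rangle\le-t|c|^2/2$. For large $L$, the function $V+L\langle c,\cdot\rangle$ is therefore nonincreasing near $r_0$ along all directions of the solid cone $\{h-tc:C|h|\le t\}$. Choose a basis in the opposite cone and apply Proposition 2.2(iii). ∎

## 4. Sensitivity analysis for monotone variational inequalities.

We now perturb only the right-hand side and ask what holds for every $\Omega$. In sections 4.1 and 4.2 we consider OPVICs satisfying the following assumption.

**(M)** The set $\Omega$ is nonempty, compact, and convex, with diameter $D$. The map $F$ is continuous on $X\times\Omega$ and monotone in $y$. The objective is $f(x,y)=g(x)+\langle c,y\rangle$, where $c\neq 0$ and $g$ is continuous with bounded sublevel sets on the nonempty closed set $X$.

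By Proposition 2.2(i) and compactness, $V$ is finite and lower semicontinuous, and the minimum is attained. The oscillation of $V$ is at most $|c|D$.

### 4.1. A square root law.

We tilt the lower level toward the upper level objective, a device that goes back to Molodtsov [18]. If $y\in S(x,r)$ and $y'\in S(x,r+h-tc)$, monotonicity gives

$$
t\langle c,y'-y\rangle\le\langle h,y'-y\rangle. \tag{9}
$$

**Lemma 4.1.** *Assume (M). For all $r,h$ and all $t>0$,*

$$
V(r+h-tc)\le V(r)+D|h|/t. \tag{10}
$$

*Moreover, for every $r$ and $M>0$ there is $t_0>0$ such that*

$$
V(r+h-tc)\le V(r)+t\quad\text{whenever } 0<t\le t_0,\ |h|\le Mt^2. \tag{11}
$$

*Proof.* Let $(x,y)$ be optimal for $r$. Then (9) gives (10).

Let $Y$ be the set of minimizers of $\langle c,\cdot\rangle$ on $S(x,r)$, and let $y'\in S(x,r+h-tc)$ with $|h|\le Mt^2$. Applying (9) to the point of $Y$ nearest to $y'$ gives

$$
\langle c,y'-y\rangle\le Mt\operatorname{dist}(y',Y).
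$$

In particular, all cluster points of such $y'$ as $t\to0$ belong to $Y$. Hence $\operatorname{dist}(y',Y)\le1/M$ for small $t$, which proves (11). ∎

**Theorem 4.2.** *Assume (M).*

(i) *For a.e. $r$, we have $V(r+h)-V(r)=o(|h|^{1/2})$ as $h\to0$.*

(ii) *For each $u\in\mathbb S$ and a.e. $r$,*

$$
\int_0^1\frac{(V(r+su)-V(r))_+^2}{s^2}\,ds<\infty .
$$

(iii) *If $r$ is Gaussian with any mean and covariance $\tau^2I$, $\tau>0$, then for all $s>0$,*

$$
\mathbb E\sup_{|h|\le s}|V(r+h)-V(r)|\le2|c|D\sqrt{s/\tau}.
$$

*Proof.* By (10), $V$ is nondecreasing along $c$. It is also bounded. By Lebesgue's differentiation theorem, for a.e. $r$ there is $L=L(r)\ge|c|D$ such that

$$
|V(r+tc)-V(r)|\le L|t|\quad\text{for all } t. \tag{12}
$$

(i) Fix an integer $M\geq 1$. Let $P_j$ be the Borel set of points at which (11) holds with $M+1$ in place of $M$ and $t_0=1/j$. These sets cover $R^m$. Choose orthogonal axes, one of them along $c$. Almost every $r$ satisfies (12) and is a density point of some $P_j$ in the sense of Proposition 2.2(iv). Fix such an $r$.

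Let $|h|\le Mt^2$, and let $(r',r'')$ be either $(r+3tc,\,r+h)$ or $(r+h,\,r-3tc)$. The tube

$$
\{r'-t'c+h':\ t\le t'\le2t,\ |h'|\le t^2\}
$$

fills a fixed fraction of a box centered at $r$, with one side of order $t$ and the others of order $t^2$. For small $t$, uniformly in $h$, it therefore contains a point $r^*=r'-t'c+h'$ of $P_j$.

By (10), $V(r^*)\le V(r')+Dt$. Furthermore,

$$
r''=r^*-(3t-t')c+(\pm h-h'),\qquad t\le3t-t'\le2t,
$$

so $V(r'')\le V(r^*)+2t$ by the definition of $P_j$. Using both choices of $(r',r'')$ and (12), we obtain

$$
|V(r+h)-V(r)|\le(3L+D+2)t .
$$

Thus $\limsup_{h\to0}|V(r+h)-V(r)|/|h|^{1/2}\le(3L+D+2)/\sqrt M$. Let $M\to\infty$.

(ii) For $j\ge1$, put $\delta_j=2^{-j}$ and

$$
\sigma_j(r)=\inf\{s>0:V(r-\delta_jc+su)>V(r)+\delta_j\}\in(0,\infty].
$$

Positivity follows from (10). By lower semicontinuity the infimum can be taken over rational $s$, so $\sigma_j$ is measurable. We claim that

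$$
\sum_j\delta_j^2/\sigma_j(r)\le4D\quad\text{for every } r. \tag{13}
$$

Let $(x,y)$ be optimal for $r$. Take finitely many indices $j$ with $\sigma_j(r)<\infty$, and numbers $s_j$ in the sets defining $\sigma_j(r)$. The function $\langle c,\cdot-y\rangle$ exceeds $\delta_j$ on $S(x,r-\delta_jc+s_ju)$. By (9), it is nonpositive on $S(x,r-\delta_jc)$. An upper semicontinuous map with nonempty connected values takes an interval to a connected set. Hence there are $\tau_j\in(0,s_j]$ and

$$
y_j\in S(x,r-\delta_jc+\tau_ju)\quad\text{with}\quad\langle c,y_j-y\rangle=\delta_j.
$$

Put $\beta_j=\langle u,y_j-y\rangle$. Add an index $\infty$ corresponding to $y$, with $\delta_\infty=\tau_\infty=\beta_\infty=0$. For $i\ne j$, monotonicity gives

$$
(\tau_j-\tau_i)(\beta_j-\beta_i)\ge(\delta_j-\delta_i)^2\ge\delta_j^2/4 .
$$

So the $\tau_j$ are distinct. Order the indices by increasing $\tau_j$. If $i$ immediately precedes $j$, then $\beta_j-\beta_i\ge\delta_j^2/(4s_j)$. These differences sum to at most $D$, and (13) follows.

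Integrating (13) over balls and translating each term shows that $\sum_j\delta_j^2/\sigma_j'$ is finite for a.e. $r$, where $\sigma_j'=\sigma_j(r+\delta_jc)$. Take such an $r$ satisfying (12), and put $\Delta(s)=V(r+su)-V(r)$. Then $\Delta(s)\le(L+1)\delta_j$ for $0<s<\sigma_j'$.

If $\Delta(s)>0$, choose $j\geq 1$ with $(L+1)\delta_j<\Delta(s)\le2(L+1)\delta_j$. Necessarily $s\ge\sigma'_j$. Consequently,

$$
\int_0^1\frac{\Delta(s)_+^2}{s^2}\,ds\le4(L+1)^2\sum_j\frac{\delta_j^2}{\sigma_j'}<\infty.
$$

(iii) By (10), the supremum is at most $V(r+tc)-V(r-tc)+Ds/t$. The total variation distance between the laws of $r+tc$ and $r-tc$ is at most $t|c|/\tau$. The expectation is therefore at most $t|c|^2D/\tau+Ds/t$. Take $t=\sqrt{s\tau}/|c|$. ∎

The bound in (iii) does not depend on the dimensions or, when $\Omega$ is a polytope, on the number of its facets.

### 4.2. Which functions are value functions?

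Call a function $W:[0,1]^k\to R$ *realizable* if some problem satisfying (M) has the value function

$$
V(r)=W(r''/r_0)+\text{a linear function of } r
$$

on the open set

$$
U=\{r=(r',r'',r_0):\ |r'|_\infty<1,\ \ \tfrac12<r_0<\tfrac32,\ \ r''/r_0\in(0,1)^k\}. \tag{14}
$$

**Proposition 4.3.** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing, with*

$$
\int_0^1\omega(s)^2s^{-2}\,ds<\infty. \tag{15}
$$

*Every $W$ satisfying $|W(v)-W(v')|\le\omega(|v-v'|)$ is realizable. One can take $f$ linear, $F$ linear and independent of $y$, and $X$ a box, in dimensions depending only on $k$.*

*Proof.* For $\delta\ge0$, put

$$
\gamma(\delta)=\sup_{0<\sigma\le\sqrt k}\frac{(4\omega(\sigma)-\delta)_+}{\sigma},\qquad H(\delta)=\int_0^\delta\gamma .
$$

The function $\gamma$ is nonincreasing and right continuous, and it may be infinite at $0$. Splitting the supremum at the points $\sigma_i=2^{-i}\sqrt k$ gives

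$$
H(\delta)\le16\sum_{i\ge0}\omega(\sigma_i)^2/\sigma_i<\infty .
$$

Let $\bar\delta=1+\omega(\sqrt k)$. Rescale the map $e$ of Proposition 2.2(v) so that

$$
|e(v)-e(v')|^2\ge2H(\bar\delta)|v-v'|. \tag{16}
$$

Let $\Omega\subset R\times R^N\times R^k\times R$ be the convex hull of the compact set of points

$$
y(v,\delta,\theta)=\big(W(v)+\delta,\ e(v),\ \theta,\ -\tfrac12|e(v)|^2-\langle\theta,v\rangle-\tfrac12\delta^2\big),
$$

where $v\in[0,1]^k$, $0\le\delta\le\bar\delta$, and $|\theta|\le H(\delta)$. With $T=1+\frac32\max|e|$, take

$$
X=[-1,1]\times[-T,T]^N,\qquad F(x)=-(x,0,0),\qquad f(x,y)=y_1-x_1/2.
$$

Let $r\in U$ and $x\in X$. Write $r-F(x)=r_0(\alpha,\xi,s,1)$, so that $s=r''/r_0$. The lower level solutions are the convex combinations of those points $y(v,\delta,\theta)$ that maximize

$$
\alpha(W(v)+\delta)-\tfrac12|\xi-e(v)|^2+\langle\theta,s-v\rangle-\tfrac12\delta^2. \tag{17}
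$$

Put $\lambda=r_0/2\in(\frac14,\frac34)$. The objective at $y(v,\delta,\theta)$ equals $W(v)+\delta-\lambda\alpha+r_1/2$.

We can choose $x\in X$ with $(\alpha,\xi)=(0,e(s))$. By (16), the triple $(s,0,0)$ then maximizes (17). Hence $V(r)\le W(s)+r_1/2$.

Conversely, take any $x\in X$ and any maximizer $(v,\delta,\theta)$ of (17). Put $\sigma=|s-v|$. We show that

$$
\delta-\lambda\alpha\ge\omega(\sigma). \tag{18}
$$

If $\delta=\bar\delta$, this follows from $\lambda\alpha=(r_1+x_1)/2\le1$. Otherwise, note that $\delta$ maximizes $\alpha\delta+H(\delta)\sigma-\delta^2/2$. The right derivative of this function is therefore nonpositive at $\delta$, so $\alpha\le\delta-\gamma(\delta)\sigma$. Here the product is read as $0$ when $\sigma=0$. It follows that

$$
\delta-\lambda\alpha\ge(1-\lambda)\delta+\lambda\gamma(\delta)\sigma\ge\tfrac14\big(\delta+\gamma(\delta)\sigma\big)\ge\omega(\sigma).
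$$

By (18), the objective is at least $W(s)+r_1/2$ at every maximizing generator. By linearity, the same holds at every lower level solution. Thus $V(r)=W(s)+r_1/2$. ∎

Let $\Lambda(v)$ denote the distance from $v\in R$ to the nearest integer.

**Corollary 4.4.** *Let $\phi$ be positive and nondecreasing on $(0,\infty)$, with $\phi(s)=o(\sqrt s)$ as $s\to0$. There is a problem satisfying (M), with $f$ and $F$ linear, for which*

$$
\limsup_{h\to0}\frac{|V(r+h)-V(r)|}{\phi(|h|)}=\infty\quad\text{at every } r\in U.
$$

*Proof.* Take $k=1$ and $W(v)=\sum_j2^{-j}\sqrt{\ell_j}\,\Lambda(v/\ell_j)$, where $\ell_j\downarrow0$. A modulus for $W$ is $\sum_j2^{-j}\min(s/\sqrt{\ell_j},\sqrt{\ell_j})$. Its $j$th term has norm at most $2^{-j}\sqrt2$ in $L^2(s^{-2}ds)$, so (15) holds.

From any $v$, some step of length $\ell_j/4$ changes the $j$th term of $W$ by $2^{-j-2}\sqrt{\ell_j}$ in absolute value. Let $\ell_j$ decrease so fast that the other terms together change by at most half this amount, and that $\phi(\ell_j)\le4^{-j}\sqrt{\ell_j}$. Now apply Proposition 4.3. ∎

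**Theorem 4.5.** *Let $k\geq 1$, and let $\omega$ be continuous, concave, and nondecreasing, with $\omega(0)=0$. All functions on $[0,1]^k$ with modulus of continuity $\omega$ are realizable if and only if (15) holds.*

*Proof.* Sufficiency is Proposition 4.3. Suppose that (15) fails. Then $\omega(s)/s\to\infty$ as $s\to0$.

We discretize $\omega$ in the manner of Oskolkov [19]. Put $\ell_0=1$, write $\omega_j=\omega(\ell_j)$, and let $\ell_{j+1}$ be the largest number satisfying

$$
\omega_{j+1}\le\omega_j/100,\qquad \omega_{j+1}/\ell_{j+1}\ge100\,\omega_j/\ell_j .
$$

One of these inequalities is an equality. So on $[\ell_{j+1},\ell_j]$ we have either $\omega(s)\le100\,\omega_{j+1}$ or $\omega(s)/s\le100\,\omega_j/\ell_j$. Integrating shows that $\sum_j\omega_j^2/\ell_j=\infty$.

Define $W(v)=\frac12\sum_j\omega_j\Lambda(v/\ell_j)$. Summing two geometric series shows that $W$ has modulus $\omega$ on $[0,1]$. Let $I_j$ be the set of $v\in(0,\frac12)$ for which $v/\ell_j$ has fractional part at most $\frac14$. For $v\in I_j$ and $\ell_j/8\le s\le\ell_j/4$, the same series give

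$$
W(v+s)-W(v)\ge\tfrac12\left(\tfrac18-\tfrac1{99}\right)\omega_j\ge\omega_j/20.
$$

These ranges of $s$ are disjoint. Hence

$$
\int_0^{1/4}\frac{(W(v+s)-W(v))_+^2}{s^2}\,ds\ge\frac1{100}\sum_j\frac{\omega_j^2}{\ell_j}\mathbf 1_{I_j}(v). \tag{19}
$$

Suppose that $W$, viewed as a function of the first coordinate, is realizable. By Theorem 4.2(ii), the left side of (19) is finite a.e. It is then bounded on $(0,\frac12)$ outside a set of measure $\frac1{16}$. The measure of $I_j$ tends to $\frac18$, so integrating (19) over the remaining set gives $\sum_j\omega_j^2/\ell_j<\infty$. This is a contradiction. ∎

### 4.3. A problem without normal multipliers.

A problem that is not calm may still have normal CD multipliers. We now show that these can also be absent almost everywhere. The construction adapts Kaufman's singular map of a cube onto a square [13].

**Theorem 4.6.** *There is an OPVIC with $n=9$ and $m=12$, in which $f$ is convex quadratic, $F$ is linear and independent of $y$, $X$ is a cube, and $\Omega$ is compact and convex, with the following property. For a.e. $r$ in a nonempty open set, $M^1(x,y)=\emptyset$ at every solution.*

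*Proof. Step 1. A singular map.* Inside $[0,1]^8$, take the $256$ cubes that are products of the intervals $[\frac19,\frac49]$ and $[\frac59,\frac89]$. Repeat this inside each cube. In parallel, divide $[0,1]^2$ repeatedly into $16\times16$ squares. Match cubes with squares, generation by generation, respecting inclusion.

For a cube $Q$, let $d_Q$ be the center of its square minus the center of the parent square. Let $\chi_Q$ be rescaled copies of one smooth function with values in $[0,1]$. Choose them equal to $1$ on $Q$, supported in the parent of $Q$, and with disjoint supports in each generation. Let $\kappa:R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-3]$ and to $1$ on $[-1,\infty)$. For $\xi=(t,z)\in R\times R^8$, put

$$
u(\xi)=(\tfrac12,\tfrac12)+\sum_{j\ge1}\kappa(3^jt)\sum_{Q\text{ of generation }j}\chi_Q(z)\,d_Q .
$$

The $j$th term has $C^2$ norm $O((9/16)^j)$. So $u$ is $C^2$ with bounded first and second derivatives.

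Let $\mathcal T$ be the null set formed by the segments joining the centers of the squares to those of their parents. If a coefficient $\kappa(3^jt)\chi_Q(z)$ is nonzero, the coefficients of all ancestors of $Q$ equal $1$. Hence $u(t,z)\in\mathcal T$ whenever $t<0$ or $z\notin[0,1]^8$. For $t\ge0$, the map $u$ is independent of $t$ and takes $[0,1]^8$ onto $[0,1]^2$. In particular, $\partial_tu(0,z)=0$.

*Step 2. The problem.* For large $K$, the function

$$
\psi(\xi,s)=|s-u(\xi)|+\tfrac K2|\xi|^2=\max_{|\theta|\le1}\left\{\langle\theta,s-u(\xi)\rangle+\tfrac K2|\xi|^2\right\}
$$

is convex. Its subgradients are the vectors $(K\xi-\nabla u(\xi)^\top\theta,\theta)$, where $\theta$ attains the maximum. With $\psi^*$ the conjugate function, define

$$
\Omega=\{(w,w_0)\in R^{11}\times R:-T\le w_0\le-\psi^*(w)\}.
$$

Take $X=[-3,3]^9$, $F(x)=-(x,0,0)$, and $f(x,y)=x_1+7|\theta|^2$, where $\theta=(y_{10},y_{11})$. Let $U$ be the set (14) with $k=2$, and write $r-F(x)=r_0(\xi,s,1)$. For large $T$ and all $(x,r)$ near $X\times U$, the lower level solutions are the points $(w,-\psi^*(w))$ with $w\in\partial\psi(\xi,s)$.

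Suppose that $s\notin\mathcal T$, which holds for a.e. $r\in U$. There is a feasible point with $t=0$ and $\theta=0$, and its value is $-r_1<1$. Feasible points with $|\theta|=1$ have value at least $4$. Those with $|\theta|<1$ satisfy $u(\xi)=s$, so $t\ge0$ and $z\in[0,1]^8$. Their value is $r_0t-r_1+7|\theta|^2$. Thus every solution has $t=0$, $\theta=0$, and $x\in\operatorname{int}X$.

*Step 3. Multipliers.* Near a solution, $\operatorname{gph}N_\Omega$ is a $C^1$ manifold with coordinates $(\xi,\theta,r_0)$. Its second component is $r_0(\xi,u(\xi),1)$. At the solution, the derivative of this component with respect to $t$ is $r_0(1,0,\dots,0)$.

For $\eta\in M^1$, the equations in $x$ and $y$ give $\eta_1=1$ and $\zeta=0$. But $(\zeta,-\eta)$ is normal to the manifold, which forces $r_0\eta_1=0$. Hence $M^1=\emptyset$. ∎

*Remark.* In this example, moving $s\notin\mathcal T$ by at most $16^{-j}$, to the center of its square of generation $j$, makes $t=-3^{-j}$, $\theta=0$ feasible. The value then drops by at least $3^{-j}/2$. So Theorem 4.2(i) does not extend to objectives that are convex quadratic in $y$.

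### 4.4. Applications to bilevel programming.

Problem (2) is the bilevel program in which the follower minimizes $\langle F(x)+Ax-r,y\rangle$ over $\Omega$. Assumption (M) covers every follower with a continuously differentiable objective that is convex in $y$. For $0<\alpha\le1$ and $\mu>0$, consider the penalized value

$$
\inf_{x\in X,\ y\in\Omega}\Big\{f(x,y)+\mu\operatorname{dist}\big(r-F(x,y),N_\Omega(y)\big)^\alpha\Big\}=\inf_h\{V(r+h)+\mu|h|^\alpha\}.
$$

Call the penalty *exact* if this value equals $V(r)$ for some finite $\mu$.

Under the hypotheses of Theorem 3.4, for a typical $\Omega$, the usual penalty with $\alpha=1$ is exact for almost no data. Under (M), the penalty with $\alpha=\frac12$ is exact for almost every $r$ and every $\Omega$, by Theorem 4.2(i) and the boundedness of $V$.

The optimality of the square root in Corollary 4.4 concerns perturbations of $r$ alone. When all the data in (2) are perturbed, with $f=g(x)$ and $1\le n\le m-3$, our results place the supremum of the exponents valid for all $\Omega$ in $[\frac12,\,1-\frac1{40m}]$. We have not determined its exact value.
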